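# Trading Flops and Buffers for a Shorter Critical Path. Optimal Variants of the Tiled Triangular Inversion.

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouwmeester and Langou compared six variants of the inversion of a triangular matrix of $t\times t$ tiles. The best has a critical path of $t+1$ tasks. We determine the optimum over all fixed sequences of tile kernels, in exact arithmetic, with triangular and square tiles kept as distinct kinds of operands.

With the usual kernels, the optimum is exactly $t$ for $t\ge3$, however many buffers are provided. Allowing the addition of two tiles changes the answer, even with no buffer. For classical algorithms, which never multiply a sum of different input tiles, the in-place optimum becomes $(0.4039\ldots+o(1))\,t$. Reaching a length $(\tau+o(1))t$, for $0.4039\ldots\le\tau\le1$, multiplies the number of tile products by $1+(1-\tau)^3+o(1)$, and no smaller factor suffices. We extend this trade-off to quadratic numbers of buffers and cores. Without the classical restriction, the in-place optimum is $t^{\omega-2+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

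## 1. Introduction

A tiled algorithm is a list of BLAS and LAPACK calls on $b\times b$ blocks [3, 4]. The dependencies between these tasks form a directed acyclic graph (DAG). Its heaviest path, the critical path, limits the speed on any number of cores.

Variants of the Cholesky inversion were derived in [5], and their critical paths were studied in [2] and by Bouwmeester and Langou [1]. The variants differ most in the triangular inversion, TILE_TRTRI. In place, its critical path has $3t-2$, $2t-1$ or $t+1$ tasks depending on the variant, and buffers do not help the best one [1]. We know of no shorter in-place critical path in the literature. The best performance under a memory constraint was left as a question in [2]. Later bounds such as [6] concern the schedules of one given DAG. Here we optimize over the DAG itself.

With ample workspace, a triangular matrix can be inverted in $O(\log^2t)$ steps [7]. Trade-offs between depth and space are known for Strassen's multiplication, with space measured up to a constant factor [8]. Dumas and Grenet [9] run fast multiplication formulae sequentially with no workspace. Our constructions compute in memory that is already occupied and restore it afterwards. That idea comes from register programs and catalytic computation [10, 11], and it is applied to fast multiplication in [12] with $n^{\omega+o(1)}$ occupied space. Our contribution is to find how much parallelism it gives when the only memory is the matrix being inverted, and what it must cost in flops.

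**The model.** The input is a real nonsingular lower triangular matrix $L$. It occupies $t$ *triangular* locations and $N=t(t-1)/2$ *square* locations. A triangular location holds a lower triangular tile or the lower half of a symmetric tile. There are also $M$ *buffers*, each of one kind and initially zero. *In place* means $M=0$.

An algorithm is a sequence of tasks from Table 1. It may depend on $t$ and $b$ but not on the entries of $L$. In exact arithmetic, it must overwrite every input $L$ with $L^{-1}$ without breaking down. The location that a task writes is its *target*. Two tasks are dependent when one writes a location that the other reads or writes.

| Kernel | Effect | Flops-based weight |
|---|---|---|
| POTRF, TRTRI, LAUUM | $R\leftarrow\mathrm{chol}(R),\ R^{-1},\ R^TR$ | 1 |
| TRSM, TRMM | $X\leftarrow\alpha R^{\mp1}X$ or $\alpha XR^{\mp1}$ | 3 |
| SYRK | $R\leftarrow\beta R+\alpha YY^T$ | 3 |
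| GEMM | $X\leftarrow\beta X+\alpha YZ$ | 6 |
| COPY | between locations of the same kind | 1 |
| GEADD | $X\leftarrow\beta X+\alpha Y$ | 1 |

*Table 1: Kernels. $R$ is triangular, $X,Y,Z$ are square, and $\alpha,\beta$ are real constants. Operands may be transposed.*

As in [1], a path is measured either by its number of tasks or by the weights of Table 1, whose unit is $b^3/3$ flops. GEADD is the only kernel absent from [1]. Our results are unchanged if COPY and GEADD are free. The two kinds of locations do matter, since a GEMM that could read an identity tile would be a GEADD.

Table 2 summarizes the in-place results. The term *classical* is defined precisely in Section 3. It covers every algorithm without GEADD, and it excludes Strassen-like products of sums.

| Algorithms | Tasks | Flops |
|---|---|---|
| Best variant of [1] | $t+1$ | $6t-5$ |
| Optimum without GEADD ($t\ge3$) | $t$ | $6t-6$ |
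| Optimum with GEADD, classical | $(0.4039\ldots+o(1))t$ | $(2.4235\ldots+o(1))t$ |
| Optimum with GEADD | $t^{\omega-2+o(1)}$ | $t^{\omega-2+o(1)}$ |

*Table 2: In-place TILE_TRTRI critical path length.*

Section 2 treats the usual kernels. Sections 3 and 4 give the lower bound and the matching construction for classical algorithms. Section 5 removes the classical restriction, and Section 6 limits the number of cores.

Throughout, $a_+=\max(a,0)$. A *step* is a set of pairwise independent tasks. An algorithm made of $s$ steps has a critical path of at most $s$ tasks and of weight at most $6s$.

## 2. Analysis of the usual kernels - TILE_TRTRI without GEADD

All our lower bounds use the inputs
$$L_{ii}=d_iI,\qquad L_{ij}=x_{ij}I\quad(i>j).$$
On these inputs every location holds a multiple of $I$, which we identify with a scalar. The algorithm does not break down at $L=I$, so these scalars are analytic near $d=(1,\dots,1)$, $x=0$. We expand them in powers of $x$, with coefficients that depend on $d$. The required output is
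$$(L^{-1})_{ij}=-\frac{x_{ij}}{d_id_j}+\sum_{j<k<i}\frac{x_{ik}x_{kj}}{d_id_kd_j}+(\text{degree}\ge3).\tag{1}$$

By induction on the tasks, a square location has no term of degree 0, and a triangular location has no term of degree 1. Modulo terms of degree at least 3, this gives two rules.

- **(a)** A TRSM or TRMM multiplies its target by the term of degree 0 of $\alpha R^{\mp1}$.
- **(b)** A GEMM multiplies its target by $\beta$ and adds $\alpha$ times the product of the linear parts of its two operands.

**Theorem 1.** *Let $t\ge3$ and $M\ge0$. Without GEADD, the shortest critical path is $t$ in tasks and $6t-6$ in flops. One in-place algorithm attains both values.*

*Proof.* Without GEADD, a second induction shows two facts. The linear part of a square location involves at most one $x_{ij}$. The term of degree 0 of a triangular location depends on at most one $d_i$.

Trace the output $(t,1)$ backwards. At a COPY, continue with the value that was copied. At any other task, continue with the previous value of the target. The tasks met in this way form a path of the DAG.

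By (a) and (b), each GEMM on this path introduces at most one monomial of degree 2, and the other tasks introduce none. By (1), the path therefore contains at least $t-2$ GEMMs. Along the path, the linear part is multiplied by constants and, at each TRSM or TRMM, by a function of a single $d_i$. It ends as $-x_{t1}/(d_td_1)$, so there are at least two such tasks. The path has at least $t$ tasks, and its weight is at least
$$6(t-2)+3+3=6t-6.$$

For the upper bound, let $\Delta$ be the block diagonal of $L$. We use three stages.

1. Overwrite each $L_{ij}$, $i>j$, by $X_{ij}=-L_{ij}L_{jj}^{-1}$ (TRSM). Then $X$ is strictly lower triangular by tiles and $L^{-1}=\Delta^{-1}(I-X)^{-1}$.
2. Overwrite $X$ by $(I-X)^{-1}-I$. Meanwhile, invert the diagonal tiles (TRTRI).
3. Multiply each $X_{ij}$ on the left by $L_{ii}^{-1}$ (TRMM).

For a set $P$ of indices, define
$$X^P_{ij}=\sum X_{ik_1}X_{k_1k_2}\cdots X_{k_rj},$$
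where the sum is over all chains $i>k_1>\dots>k_r>j$ with $r\ge0$ and $k_1,\dots,k_r\in P$. To *eliminate* $P$ is to replace $X$ by $X^P$. If $P$ and $Q$ are disjoint, cutting each chain at its indices in $P$ shows that $(X^Q)^P=X^{Q\cup P}$. Moreover $X^{\{1,\dots,t\}}=(I-X)^{-1}-I$. As in the Floyd–Warshall algorithm, stage 2 may therefore eliminate the parts of any partition, in any order.

Eliminating a single index $k$ takes one step of GEMMs, namely $X_{ij}\leftarrow X_{ij}+X_{ik}X_{kj}$ for $i>k>j$. The indices $1$ and $t$ need no work. The three stages thus take $t$ steps, of total weight $3+6(t-2)+3$. ∎

So the best variant of [1] is within one unit of the optimum for its kernels, and no use of buffers could have gained more. In the rest of the paper GEADD is allowed. Our algorithms keep stages 1 and 3 and change only stage 2.

## 3. Analysis of classical algorithms - lower bound

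We call an algorithm *classical* if, in the expansion above, the linear part of each of the two factors of every GEMM involves at most one $x_{ij}$. Sums of input tiles may be stored, but they are never multiplied. Terms of higher degree are not restricted.

In (1), tile $(i,j)$ needs $i-j-1$ products. Tiles near the diagonal have little to do, and they can work for the others. If $F$ is a sum of products whose operands are neither $X$ nor $Y$, then
$$X\leftarrow X-Y,\qquad Y\leftarrow Y+F,\qquad X\leftarrow X+Y,\qquad Y\leftarrow Y-F\tag{2}$$
adds $F$ to $X$ and restores $Y$. While $Y$ accumulates $F$, the tile $X$ is free to receive other products. The price is that $F$ is computed twice. We show that a classical algorithm cannot avoid this price.

**Theorem 2.** *Suppose that a classical algorithm uses $M$ buffers and $G$ GEMMs, and that no path contains more than $D$ GEMMs. Then*
$$\binom t3+\left(\binom{t-D}{3}-MD\right)_+\ \le\ G\ \le\ (N+M)D,$$
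*where $\binom{t-D}{3}=0$ if $t-D<3$. The right inequality holds for every algorithm.*

*Proof.* Let the *level* of a task be the largest number of GEMMs on a path that ends with it. Execute the tasks by increasing level. Within a level, execute the GEMMs first and then the other tasks in their original order. This respects all dependencies. GEMMs of the same level are independent, so their targets are distinct. This proves the right inequality.

Set $d=(1,\dots,1)$ and work modulo terms of degree at least 3. Let $z_0$ be the vector of initial contents of the square locations. Let $z_\ell$ be that vector just after the GEMMs of level $\ell$. By (a) and (b), there are constant matrices $\Lambda_\ell$ such that
$$z_\ell=\Lambda_\ell z_{\ell-1}+\sum_{\kappa}f_\kappa\,e_{\mathrm{target}(\kappa)}.$$
Here $\kappa$ runs over the GEMMs of level $\ell$, each $f_\kappa$ is a product of two linear forms, and $e$ denotes a coordinate vector. The vector of the $N$ off-diagonal outputs is $\Lambda_{D+1}z_D$ for another constant matrix $\Lambda_{D+1}$.

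Put $\Phi_\ell=\Lambda_{D+1}\cdots\Lambda_{\ell+1}$. The linear part of (1) gives $\Phi_0z_0=-x$, so $\Phi_0$ has rank $N$. Since $\Phi_\ell$ is a left factor of $\Phi_0$, every $\Phi_\ell$ has rank $N$.

For a GEMM $\kappa$ of level $\ell$, let $v_\kappa$ be the column of $\Phi_\ell$ indexed by its target. The quadratic part of (1) gives
$$\sum_\kappa f_\kappa v_\kappa=\sum_{i>k>j}x_{ik}x_{kj}\,e_{ij}.\tag{3}$$
Up to this point the argument applies to every algorithm.

In a classical algorithm, each $f_\kappa$ is a multiple of one monomial. By (3), each of the $\binom t3$ monomials $x_{ik}x_{kj}$ is formed by some GEMM. Call a GEMM *single* if it is the only one to form such a monomial. Then
$$G\ge2\binom t3-\#\{\text{single GEMMs}\}.\tag{4}$$

If a single GEMM $\kappa$ forms $x_{ik}x_{kj}$, then (3) forces $v_\kappa$ to be a nonzero multiple of $e_{ij}$. Let $c_{ij\ell}$ count the single GEMMs of level $\ell$ for the pair $(i,j)$. They give $c_{ij\ell}$ parallel columns of $\Phi_\ell$. This matrix has rank $N$ and at most $N+M$ columns, so
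$$\sum_{i>j}(c_{ij\ell}-1)_+\le M\qquad\text{for every }\ell.$$
For a fixed pair $(i,j)$, at most $\min(D,i-j-1)$ levels have $c_{ij\ell}\ge1$. The number of single GEMMs is therefore at most
$$\sum_{i>j}\min(D,i-j-1)+MD=\binom t3-\binom{t-D}3+MD.$$
Together with (4) and $G\ge\binom t3$, this proves the left inequality. ∎

In particular, an in-place classical algorithm with the usual $\binom t3$ GEMMs has $t-2$ of them on one path, whatever additions it performs.

For the asymptotic form, let $M=\lfloor\mu t^2/2\rfloor$ and define
$$g_\mu(\tau)=1+\big((1-\tau)_+^3-3\mu\tau\big)_+.$$
Suppose the critical path has at most $(\tau+o(1))t$ tasks, or weight at most $(6\tau+o(1))t$. Then Theorem 2 gives
$$G\ge(g_\mu(\tau)-o(1))\,\frac{t^3}{6}\qquad\text{and}\qquad g_\mu(\tau)\le3\tau(1+\mu).\tag{5}$$

## 4. Analysis of classical algorithms - optimal variant

We now attain (5). We also count cores, for use in Section 6.

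**Theorem 3.** *Fix $\mu\ge0$, $\rho>0$ and $\tau>0$ such that*
$$g_\mu(\tau)\le3\tau\min(\rho,1+\mu).\tag{6}$$
*There is a classical algorithm with $M=\lfloor\mu t^2/2\rfloor$ buffers, at most $(g_\mu(\tau)+o(1))t^3/6$ GEMMs and $o(t^3)$ other tasks. It runs in at most $(\tau+o(1))t$ steps, each of at most $p=\lfloor\rho t^2/2\rfloor$ tasks.*

To meet the lower bound, the tiles with the most products must receive them at almost every step. Eliminating the indices in their natural order does not allow this, because tile $(i,j)$ receives products only while $j<k<i$. We eliminate one residue class at a time instead. Every tile then receives nearly the same number of products from each class.

### 4.1. Eliminating a set in few rounds

A *round* is a set of updates $X_{ij}\leftarrow X_{ij}+X_{ik}X_{kj}$, $i>k>j$, in which no target is a factor of any product. One target may have many updates in a round.

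Let $S$ be the complement of $P$, and let $Z=(I-X_{PP})^{-1}$. The definition of $X^P$ gives
$$X^P_{SS}=X_{SS}+X_{SP}ZX_{PS},\quad X^P_{SP}=X_{SP}Z,\quad X^P_{PS}=ZX_{PS},\quad X^P_{PP}=Z-I.\tag{7}$$

Pad $P$ to size $2^h$, where $h=\lceil\log_2|P|\rceil$, with dummy indices larger than $t$. Tiles of $X$ with a dummy index, and tiles on or above the diagonal, are zero. They are not stored, and updates that read them are omitted.

In Algorithm 1, $P_1$ and $P_2$ are the first and second halves of $P$, and $X_{21}=X_{P_2P_1}$. The array $Y$ is split accordingly, by rows in Left and by columns in Right. The four recursive procedures do nothing when $|P|=1$. Calls joined by `||` run together.

```
Algorithm 1: In-place elimination of a set P.

Left(P,Y):   Left(P1,Y1) || Left(P2,Y2);   Y2 += X21*Y1
Right(P,Y):  Y1 += Y2*X21;   Right(P1,Y1) || Right(P2,Y2)
Up(P):       Up(P1) || Up(P2);   Left(P2,X21)
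Down(P):     Right(P1,X21);   Down(P1) || Down(P2)

Eliminate(P):
    Up(P)
    Right(P,X_SP)
    X_SS += X_SP*X_PS        (main round)
    Left(P,X_PS)
    Down(P)
```

**Lemma 4.** *Algorithm 1 eliminates $P$. It consists of the main round and at most $h(h+1)$ side rounds. Every tile used by a side round has an index in $P$.*

*Proof.* From the current contents of $X_{PP}$, define $F(P)=I$ if $|P|=1$, and otherwise
$$F(P)=\begin{bmatrix}I&0\\X_{21}&I\end{bmatrix}\begin{bmatrix}F(P_1)&0\\0&F(P_2)\end{bmatrix}.$$
By induction, Left replaces $Y$ by $F(P)Y$ and Right replaces $Y$ by $YF(P)$. Likewise, Down replaces $X_{PP}$ by $F(P)-I$.

Let $Z_1,Z_2$ be the diagonal blocks of $Z$. In terms of the original $X_{21}$,
$$Z=\begin{bmatrix}I&0\\Z_2X_{21}&I\end{bmatrix}\begin{bmatrix}Z_1&0\\0&Z_2\end{bmatrix}.$$
So, by induction, $F(P)=Z$ after Up. The remaining four lines then produce (7).

Calls that run together do not write each other's data, so their rounds can be merged. Left and Right take $h$ rounds each. Up and Down take $h(h-1)/2$ rounds each. ∎

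### 4.2. Executing the rounds

Let
$$m=\lceil\sqrt t\,\rceil,\qquad K=t/m,\qquad q=\lceil t^{1/3}\rceil.$$
Then $K/q\to\infty$, $K/q=o(q)$ and $q\log^2t=o(K)$. We eliminate the $m$ residue classes modulo $m$ in turn by Algorithm 1. A class $P$ has at most $K+1$ elements, so a target has at most $K+1$ updates per round. All buffers are square.

We divide a round into *jobs*. A job consists of products for one target, and it accumulates them in one location, its *host*. There are three types.

- An *own* job has at most $2q$ products, and its host is its target.
- A *buffered* job has at most $2q$ products, and its host is a buffer.
- A *borrowed* job has at most $q$ products. Its host is another tile of $X$ that is not a factor in the round.

Each target will have $O(K/q)$ jobs per round.

A *slot* is a set of at most $p$ jobs with distinct hosts, in which no host of a borrowed job is the target of a job. We give each job one core and run five phases.

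1. Each buffered or borrowed job subtracts its host from its target.
2. Each job adds its first $q$ products, or all of them if it has fewer, to its host.
3. Each borrowed job adds its host to its target.
4. Own and buffered jobs add their remaining products to their hosts. Borrowed jobs subtract their products from their hosts.
5. Each buffered job adds its host to its target.

As in (2), every target receives exactly its products, and every borrowed host is restored. The previous contents of the buffers do not matter. Phases 2 and 4 take at most $q$ steps each. In the other phases, two GEADDs conflict only if they have the same target. A slot therefore takes at most
$$2q+O(K/q)=(2+o(1))q$$
steps. Each job uses at most $2q$ GEMMs and two GEADDs.

*Proof of Theorem 3.* The left side of (6) is nonincreasing in $\tau$, and the right side is strictly increasing. We may therefore assume that (6) is strict. The case of equality follows by letting a larger parameter decrease to $\tau$ slowly enough as $t\to\infty$. Write $g=g_\mu(\tau)$ and $\eta=(1-\tau)_+^3$. Fix a class $P$. All estimates below are uniform in $P$.

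*Side rounds.* A side round has $O(tK)$ targets, so it can be cut into $O(tK^2/q)=O(t^{5/3})$ borrowed jobs. It does not use $X_{SS}$, which has $(\frac12-o(1))t^2$ stored tiles. For large $t$, the round fits in one slot hosted there. All side rounds of the class together take $O(q\log^2t)=o(K)$ steps and $O(t^2\log^2t)=o(Kt^2)$ tasks.

*Main round.* The target $(i,j)$ has one product for each $k\in P$ with $j<k<i$, hence $K(i-j)/t+O(1)$ products. Cut them into $w_{ij}$ groups of $2q$, the last possibly shorter. Put
$$J=\left\lceil\frac{\tau K}{2q}\right\rceil,\qquad u=\frac{Kt^2}{12q}.$$
We have $t^2=o(u)$ and $Jt^2/2=(3\tau+o(1))u$. We also have $\int_0^1(1-y)(y-\tau)_+\,dy=\eta/6$. Summing over $i>j$ in $S$ therefore gives
$$\sum w_{ij}=(1+o(1))u,\qquad\sum(w_{ij}-J)_+=(\eta+o(1))u,$$
and, by subtraction,
$$\sum(J-w_{ij})_+=(3\tau-1+\eta+o(1))u.$$

We assign at most $J$ jobs to each host. Each target keeps $\min(w_{ij},J)$ groups as own jobs. The buffers take as many of the other groups as they can, up to their capacity $MJ=(3\mu\tau+o(1))u$. There remain $(g-1+o(1))u$ groups.

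Cut each remaining group into at most two borrowed jobs. Place these on the tiles with $w_{ij}<J$, at most $J-w_{ij}$ on each. For large $t$ they fit, because
$$2(g-1)<3\tau-1+\eta.$$
Indeed, if $g>1$ this inequality is equivalent to $g<3\tau(1+\mu)$. If $g=1$, its right side is $3\tau^2-\tau^3>0$ for $\tau\le1$, and $3\tau-1>0$ for $\tau>1$.

The total number of jobs is at most $(g+o(1))u$. For large $t$, this is less than $pJ=(3\rho\tau+o(1))u$. List the jobs host by host and deal them cyclically into $J$ sets, as in McNaughton's rule [13]. Each set has at most $p$ jobs, and its hosts are distinct. A tile that hosts a borrowed job has $w_{ij}<J$, so the only jobs that target it are its own jobs, and these lie in other sets. Each set is therefore a slot.

The main round takes at most $J(2+o(1))q=(\tau+o(1))K$ steps. It uses at most
$$2q\,(g+o(1))u=(g+o(1))Kt^2/6$$
GEMMs and $O(u)=o(Kt^2)$ GEADDs.

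*Total.* Summing over the $m=t/K$ classes gives the stated bounds. The TRSMs, TRTRIs and TRMMs add $O(t^2)$ tasks and $O(1)$ steps.

Finally, whenever a tile $X_{ik}$ is read as a factor, it holds the value that it would hold if the rounds were executed directly by GEMMs. Its linear part is thus a multiple of $x_{ik}$, and the algorithm is classical. ∎

Taking $\rho=1+\mu$ in Theorem 3 and comparing with (5) gives the whole trade-off.

**Corollary 5.** *Fix $\mu\ge0$, and let $\tau_\mu$ be the unique positive root of $g_\mu(\tau)=3\tau(1+\mu)$. Among classical algorithms with $\lfloor\mu t^2/2\rfloor$ buffers, the shortest critical path is $(\tau_\mu+o(1))t$ in tasks and $(6\tau_\mu+o(1))t$ in flops. For fixed $\tau\ge\tau_\mu$, a critical path of at most $(\tau+o(1))t$ tasks requires $(g_\mu(\tau)+o(1))t^3/6$ GEMMs, and this number suffices.*

In place, the equation is $1+(1-\tau)^3=3\tau$, so
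$$\tau_0=1-\sqrt[3]{\sqrt2+1}+\sqrt[3]{\sqrt2-1}=0.4039\ldots$$
Table 3 lists some values. For example, halving the in-place critical path costs one eighth more GEMMs.

| Buffers | Critical path (tasks) | GEMMs relative to $t^3/6$ |
|---|---|---|
| none | $t$ | 1 |
| none | $0.750\,t$ | 1.016 |
| none | $0.500\,t$ | 1.125 |
| none | $0.404\,t$ (shortest) | 1.212 |
| one copy of $L$ ($\mu=1$) | $0.174\,t$ (shortest) | 1.043 |

*Table 3: Optimal classical trade-offs, to leading order.*

## 5. Analysis of unrestricted algorithms - fast multiplication

Let $\omega$ be the exponent of matrix multiplication over the reals. We use two standard facts [14, Chapter 15]. Every bilinear algorithm for $n\times n$ matrices has at least $n^\omega$ products. For every $\omega_0>\omega$ and all large $n$, there is one with fewer than $n^{\omega_0}$ products. Bilinear algorithms remain valid when the entries are tiles.

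**Theorem 6.** *Let $t\ge3$. Every algorithm with $M$ buffers has a path with at least*
$$\frac{\lfloor t/3\rfloor^\omega}{2(N+M)}$$
*GEMMs. For every fixed $\omega_0>\omega$ and every $M\ge0$, there is an algorithm with $M$ buffers, $O(t^{\omega_0})$ tasks and a critical path of length*
$$O\!\left(\frac{t^{\omega_0}}{N+M}+\log^3t\right).$$
*In particular, the shortest in-place critical path is $t^{\omega-2+o(1)}$.*

For the construction, fix a bilinear algorithm for $n_0\times n_0$ matrices,
$$AB=\sum_{\nu=1}^r\Gamma_\nu\otimes\big(\alpha_\nu(A)\,\beta_\nu(B)\big),\qquad 2<\theta:=\log_{n_0}r<\omega_0.$$
Here $\alpha_\nu,\beta_\nu$ are linear combinations of blocks, and the $\Gamma_\nu$ are scalar matrices. The next lemma combines the usual mix of depth-first and breadth-first recursion [8, 15] with cancellation in occupied memory [10–12].

**Lemma 7.** *There is a constant $c$ with the following property. Let $A,B,C$ be $s\times s$ arrays of square locations, with $C$ disjoint from $A$ and $B$, and let $W\ge s^2$. Then $C\leftarrow C+AB$ can be performed with $O(s^\theta)$ tasks in $O((1+s^\theta/W)\log 2s)$ steps, without writing $A$ or $B$. It uses at most $cW$ other square locations, whose contents are arbitrary and are restored.*

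*Proof.* The case $s=1$ is one GEMM. Otherwise, pad $s$ to $n_0^k$ and omit the tasks that involve a missing tile of $A$, $B$ or $C$.

Fix a sign $\sigma$. On single tiles, let $\mathrm{Mul}(A,B,C)$ be $C\leftarrow C+\sigma AB$. On larger arrays, it does the following for each $\nu$, using borrowed blocks $U_\nu,V_\nu,Y_\nu$.

1. Add $\alpha_\nu(A)$ to $U_\nu$ and $\beta_\nu(B)$ to $V_\nu$. Subtract $\Gamma_\nu\otimes Y_\nu$ from $C$.
2. Call $\mathrm{Mul}(U_\nu,V_\nu,Y_\nu)$.
3. Add $\Gamma_\nu\otimes Y_\nu$ to $C$. Subtract $\alpha_\nu(A)$ from $U_\nu$ and $\beta_\nu(B)$ from $V_\nu$.

Let $k_0=\min(k,\lfloor\log_rW\rfloor)$. For arrays of size at most $n_0^{k_0}$, the $r$ iterations run together on disjoint borrowed locations. For larger arrays they run in turn and reuse the same locations. The additions of one call take $O(1)$ steps. Since $r>n_0^2$, the procedure uses $O(r^k)$ tasks and $O(r^{k_0}+s^2)=O(W)$ locations. It takes $O(r^{k-k_0}(k_0+1))$ steps, which is within the stated bound.

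Let $U,V,Y$ collect the initial contents of all borrowed locations of the three types, at all depths. By induction, Mul restores $U$ and $V$, and it adds to $(C,Y)$ a quantity
$$\sigma\,\Psi(A,U;B,V)$$
that is linear in $(A,U)$, linear in $(B,V)$, and independent of $(C,Y)$. Indeed, the arguments of each recursive call are linear in these data, and $C$ receives $\Gamma_\nu\otimes$ the increment of $Y_\nu$. The same induction shows that the $C$-component of $\Psi(A,0;B,0)$ is $AB$.

We can replace $A$ or $B$ by zero by omitting the additions that read it. Four runs of Mul therefore add
$$\Psi(A,U;B,V)-\Psi(0,U;B,V)-\Psi(A,U;0,V)+\Psi(0,U;0,V)=\Psi(A,0;B,0)$$
to $(C,Y)$. Now $C$ has received exactly $AB$. Repeat the four runs with opposite signs, omitting all tasks that write $C$. This restores $Y$. ∎

*Proof of Theorem 6.* For the lower bound, let $n=\lfloor t/3\rfloor$ and take three consecutive groups of $n$ indices. In (3), set all variables to zero except those in the blocks $(3,2)$ and $(2,1)$. The entries of the product of these two blocks are then linear combinations of $G$ products of linear forms. The part of each product that is bilinear in the two blocks is a sum of two bilinear products. Hence $2G\ge n^\omega$. The right inequality of Theorem 2 gives the claim.

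For the upper bound, take $t$ large and all buffers square, and put $H=N+M\ge t^2/4$. Apply Algorithm 1 to $P=\{1,\dots,t\}$, padded to size $2^h<2t$. There are $O(\log^2t)$ rounds. Each consists of at most $4^h/s^2$ products of aligned $s\times s$ blocks with disjoint targets, for some power of two $s$.

Let $\delta$ be a small constant power of two. If $s>\delta2^h$, cut the round into $O(1)$ rounds of block size $\delta2^h$. Then cut every round into $O(1)$ batches of at most $n_s=\delta^24^h/s^2$ block products.

A batch involves at most $3n_ss^2\le12\delta^2t^2$ locations. If $\delta$ is small enough, this is at most $H/2$, and also
$$W:=\frac{H}{2c\,n_s}\ \ge\ \frac{s^2H}{8c\,\delta^2t^2}\ \ge\ s^2.$$
So the products of a batch can run together by Lemma 7, each borrowing its own $cW$ locations among those not involved.

A round then takes $O((1+s^{\theta-2}t^2/H)\log t)$ steps and $O(t^2s^{\theta-2})$ tasks. The totals are $O((1+t^\theta/H)\log^3t)$ steps and $O(t^\theta\log^2t)$ tasks. Since $\theta<\omega_0$, the theorem follows. ∎

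Strassen's formulae already give an in-place critical path of $O(t^{0.81})$. The bound $\omega<2.372$ of [16] gives $O(t^{0.372})$. The real and complex exponents are equal, so the bound $\omega\le9/4$ announced in [17] would give at most $t^{1/4+o(1)}$. Conversely, every bound on the exponent of the in-place critical path is a bound on $\omega$. In particular, a length $t^{o(1)}$ is possible if and only if $\omega=2$.

## 6. Application of the analysis. Best performance on $p$ cores.

In [1], the time on $p$ cores is bounded below by the larger of the critical path and the total weight divided by $p$. The gap between this bound and the measured times is largest for intermediate $p$. For the classical triangular inversion, we obtain the true optimum in our model to leading order.

**Corollary 8.** *Fix $\mu\ge0$ and $\rho>0$, and let $\tau^*$ be the unique positive $\tau$ giving equality in (6). Consider all classical algorithms with $\lfloor\mu t^2/2\rfloor$ buffers and all their schedules on $p=\lfloor\rho t^2/2\rfloor$ cores, without communication costs. The least time is $(\tau^*+o(1))t$ with unit weights and $(6\tau^*+o(1))t$ with flops-based weights.*

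*Proof.* Theorem 3 gives the upper bound. Suppose that for infinitely many $t$ the time is at most $\tau t$ with unit weights, or $6\tau t$ with flops-based weights. Then (5) holds, and also $G\le p\tau t$. These inequalities give (6), so $\tau\ge\tau^*$. ∎

For in-place classical algorithms, the argument of [1] combined with Corollary 5 bounds the flops-based time below by $6t\max(\tau_0,1/(3\rho))$, to leading order. This is sharp for $\rho\le1/3$ and for $\rho\ge1$. It is not sharp for any $\rho$ in between, where
$$1+(1-\tau^*)^3=3\rho\,\tau^*.$$
In that range, the additional cores can be used only by repeating products.

| Cores | $t^2/6$ | $t^2/4$ | $t^2/3$ | $2t^2/5$ | $t^2/2$ |
|---|---|---|---|---|---|
| Bound from work and critical path | 1 | 0.667 | 0.500 | 0.417 | 0.404 |
| Optimum $\tau^*$ | 1 | 0.687 | 0.547 | 0.476 | 0.404 |

*Table 4: Flops-based time of the in-place classical TILE_TRTRI, divided by $6t$, as $t\to\infty$.*

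## 7. Conclusion

How far the triangular inversion of [1] can be improved depends on one inexpensive kernel. Without tile additions, exactly one unit can be gained. With them, a classical algorithm can shorten the in-place critical path by a factor tending to $1/\tau_0\approx2.48$, and every intermediate gain has a determined price in flops. With fast multiplication, the in-place critical path is sublinear and its exponent is $\omega-2$.

These results concern the triangular inversion alone. They do not shorten the factorization step of the Cholesky inversion. The constructions of Sections 4 and 5 are asymptotic, and we report no experiments. They also rely on exact cancellation, so we make no claim about their numerical stability or their data movement. It remains open which part of the trade-off can be kept together with the componentwise error bounds of the standard variants.
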